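\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\mathbf{tr}}
\allowdisplaybreaks[4]

\begin{document}
\title{Almost Global Attitude Synchronization to an Axially Spinning Leader Without Controller States or Knowledge of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that smooth static feedback can synchronize a network of rigid bodies to a leader almost globally on $\SO$, with no observer, no other controller state, and no bound on the number of agents. The graph is fixed, undirected and connected, and may contain any cycles. The leader is at rest, or spins about a known body axis at an unknown constant rate with a known bound. Each follower uses its own inertia and angular velocity, together with the relative attitudes and angular velocities of its neighbors. One explicit law gives almost global asymptotic stability on all such networks. For initial rates below a design threshold, the rates and torques obey bounds that do not depend on the network. The law lets each body perform a coning motion, whose amplitude does the work of an auxiliary variable. The errors decay as $O(t^{-1/2})$, and the stability is not exponential. We also show that laws dissipating a conventional sum of kinetic and potential energies, with size-independent terms, fail on long rings.
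\end{abstract}

\section{Introduction}

Attitude synchronization asks a group of rigid bodies to reach a common orientation by interacting only with their neighbors. In the leader-follower version, this orientation is prescribed by a leader that only some of the agents can see. Continuous time-invariant feedback cannot stabilize an attitude globally \cite{Bhat}, so the natural goal is almost global asymptotic stability\footnote{An equilibrium is almost globally asymptotically stable if it is locally asymptotically stable and the complement of its region of attraction has zero Lebesgue measure.}.

Li, Feng and Tayebi \cite{LiConf,Li} studied this problem on acyclic graphs. In \cite{Li} they give an observerless law for a constant reference, and they equip every follower with an observer when the reference moves. More general graphs are listed as future work in \cite{LiConf}. The recent designs in \cite{Bough,Afshari} are also restricted to trees. The restriction has a topological cause. Along a long cycle, the attitudes can wind around a noncontractible loop of $\SO$ while all neighbors nearly agree. Markdahl \cite{Markdahl} proved that such twisted states make the standard gradient protocols multistable on multiply connected manifolds.

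Sarlette and Sepulchre \cite{Circle} describe three remedies on the circle: reshaping the coupling, randomizing the interactions, and adding auxiliary variables. On $\SO$, the reshaped protocol of Tron, Afsari and Vidal \cite{Tron} is tuned to the graph, and the protocol in \cite{Sphere} needs an upper bound on the number of agents. The controllers in \cite{SSL,QR} need no such bound, but each agent integrates and transmits auxiliary states. Laws written in a chart \cite{Thunberg} use absolute attitudes and are not smooth on all of $\SO$. One may therefore suspect that a smooth deterministic law based on relative attitudes must either carry controller states or know something about the whole network. One may also suspect that a leader with an unknown angular velocity requires an observer.

In the present paper we show that, for torque-controlled rigid bodies with a leader, neither suspicion is correct. The main contributions are as follows.
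\begin{enumerate}
\item We give one explicit $C^\infty$, time-invariant, static law that makes synchronization almost globally asymptotically stable on every fixed, connected, undirected graph. The leader may rest, or spin about a known body axis at an unknown constant rate with a known bound. For initial rates below a design threshold, the rates and torques are bounded independently of the network (Theorem \ref{main}). To the best of our knowledge, no smooth static law independent of the network was previously known to achieve this, even for a leader at rest.
\item We construct an edge potential, depending on attitudes and angular velocities, all of whose undesired critical points are strict saddles on every connected undirected graph with a leader (Lemma \ref{landscape}).
\item We show that a conventional mechanical energy with size-independent terms cannot do this (Proposition \ref{ring}). In particular, the observerless law of \cite{Li} does not extend to long rings.
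\end{enumerate}
Compared with that law, ours has three costs. It needs the agent's own inertia, it needs the neighbors' angular velocities, and it converges only algebraically.

The idea is to store an auxiliary variable in the motion of the body. Left alone, each controlled body performs a periodic coning motion with a conserved central attitude and a conserved amplitude. The agents are coupled through these conserved quantities. Informally, a twist excites coning, large coning weakens the coupling until the twist slips, and the leader, which never cones, then drains the coning from the network.

Several tools come from earlier work. The feedback is a damping control in the sense of Jurdjevic and Quinn \cite{JQ}. Centers of circular motions serve as consensus variables in \cite{SPL}. The spin rate is recovered by a passivity argument like the adaptive design in \cite{Bai}, with the body's own spin in place of the estimate. Our potential resembles the energy of a liquid crystal with a variable degree of orientation \cite{Ericksen}. Summing second variations to exclude local minima is the method used in \cite{Sphere,McRae} for spheres and Stiefel manifolds. The convergence proof follows the approach of \cite{HJ}.

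Section \ref{prelim} fixes the notation and Section \ref{formulation} states the problem. Section \ref{lemmas} introduces the potential. Section \ref{spinning} contains the control law and the main theorem. Section \ref{constant} treats the constant reference and the failure of conventional energies, and Section \ref{conclusion} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ for the Frobenius norm, $I_3$ for the identity matrix, and $\mathbb{S}^2$ for the unit sphere of $\mathbb{R}^3$. The matrix $x^\times$ is defined by $x^\times y=x\times y$. For $A\in\mathbb{R}^{3\times3}$, the vector $\psi(A)$ is defined by $\psi(A)^\times=\frac12(A-A^\top)$. For $R\in\SO$, one has
\[
\tr(Ax^\times)=-2x^\top\psi(A),\qquad \psi(RAR^\top)=R\psi(A),
\]
as well as $\|\psi(R)\|\le1$ and $0\le\tr(I_3-R)\le4$. A \emph{half-turn} is a rotation by $\pi$. If $q,q'\in\mathbb{R}^4$ are unit quaternions of $Q,Q'\in\SO$, then
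\begin{equation}\label{quat}
\tr(I_3-Q^\top Q')=4\big(1-(q^\top q')^2\big).
\end{equation}
A vector $e\in\mathbb{S}^2$ is fixed throughout, and $E(\theta)=\exp(\theta e^\times)$. A critical point is a \emph{strict saddle} if the Hessian there has a negative eigenvalue. In the proofs, $c$ and $C$ denote positive constants that may change from line to line and may depend on the graph.

\subsection{Graph Theory}
Let $\mathcal{G}_0$ be an undirected graph with vertices $0,1,\dots,N$ and edge set $\mathcal{E}_0$. Vertex $i$ has neighbor set $\mathcal{N}_i$ and degree $d_i=|\mathcal{N}_i|$. Deleting vertex $0$ gives the graph $\mathcal{G}$ on $\mathcal{V}=\{1,\dots,N\}$. For scalar-, vector- or matrix-valued functions $x,y$ on the vertices, we set
\[
[x,y]=\sum_{\{i,j\}\in\mathcal{E}_0}\langle x_i-x_j,\,y_i-y_j\rangle,\qquad [x]^2=[x,x],
\]
with the Euclidean or Frobenius inner product. If $\mathcal{G}_0$ is connected, then $[x]^2$ is positive definite on the functions with $x_0=0$.

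\section{Problem formulation}\label{formulation}

The followers $i\in\mathcal{V}$ obey
\begin{equation}\label{follower}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
Here $R_i\in\SO$ is the attitude, $\omega_i$ is the body-frame angular velocity and $\tau_i$ is the torque. The inertia matrices $J_i=J_i^\top>0$ may differ between agents. Vertex $0$ is the leader, which is not influenced by the followers.

\begin{assumption}\label{graph}
The augmented graph $\mathcal{G}_0$ is fixed, undirected and connected.
\end{assumption}

\begin{assumption}\label{leader}
The leader satisfies $\dot R_0=R_0\omega_0^\times$ with $\omega_0=s_0e$, where $s_0$ is constant and $|s_0|\le\Omega/4$. The body axis $e$ and the constant $\Omega>0$ are known. The rate $s_0$ and the attitude $R_0(0)$ are unknown.
\end{assumption}

Connectivity is clearly necessary. Assumption \ref{leader} describes, for instance, a spin-stabilized spacecraft whose pointing direction, spin phase and spin rate are unknown to the network. It contains the constant reference as the case $s_0=0$.

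\begin{problem}\label{pro}
Find a smooth function $\tau_i$ of $J_i$, $\omega_i$ and $(R_i^\top R_j,\omega_j)_{j\in\mathcal{N}_i}$ with the following properties. It is given by the same formula for every agent and every network, it treats all neighbors alike, and it makes the motion $(R_i,\omega_i)=(R_0,\omega_0)$, $i\in\mathcal{V}$, almost globally asymptotically stable whenever Assumptions \ref{graph} and \ref{leader} hold.
\end{problem}

In particular, an agent does not know whether one of its neighbors is the leader.

\section{Useful Lemmas}\label{lemmas}

In this section each vertex carries a pair $(R_i,n_i)\in\SO\times\mathbb{S}^2$. The vector $n_i$ will later be a function of $\omega_i$. For $n\in\mathbb{S}^2$, define
\begin{equation}\label{aB}
\begin{aligned}
a(n)&=\tfrac12(1+e^\top n)\in[0,1],\\
B(n)&=\tfrac12(n+e)(n+e)^\top-a(n)I_3 .
\end{aligned}
\end{equation}
With $a_i=a(n_i)$ and $Y_i=R_iB(n_i)$, the edge potential is
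\begin{equation}\label{Phi}
\Phi_{ij}=\tfrac34(a_i-a_j)^2+\tfrac14\|Y_i-Y_j\|_F^2 .
\end{equation}
We also define $K_{ij}=R_i^\top R_jB(n_j)$ and
\begin{equation}\label{uv}
\begin{aligned}
u_{ij}&=\tfrac14(I_3-n_in_i^\top)\big((6a_i-3a_j+\tr K_{ij})e\\
&\qquad\qquad\qquad\quad-(K_{ij}+K_{ij}^\top)(n_i+e)\big),\\
v_{ij}&=n_i^\top\psi\big(B(n_i)K_{ij}^\top\big).
\end{aligned}
\end{equation}

The first lemma identifies $a_i$ and $Y_i$ as invariants of a coning motion, and $u_{ij}$ and $v_{ij}$ as derivatives of $\Phi_{ij}$.

\begin{lemma}\label{coning}
The following statements hold.
\begin{enumerate}
\item $B(-e)=0$, and for $n\ne-e$ the matrix $B(n)/a(n)$ is the half-turn about $n+e$. Hence $Y_i=a_iQ_i$ with $Q_i\in\SO$ (arbitrary if $a_i=0$), and
\begin{equation}\label{PhiQ}
\Phi_{ij}=\tfrac32(a_i-a_j)^2+\tfrac12a_ia_j\tr(I_3-Q_j^\top Q_i).
\end{equation}
\item The system $\dot R=R(n-e)^\times$, $\dot n=e\times n$ has the $2\pi$-periodic flow
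\begin{equation}\label{Theta}
\Theta_\theta(R,n)=\big(R\exp(\theta n^\times)E(-\theta),\,E(\theta)n\big),
\end{equation}
which preserves $a(n)$ and $RB(n)$.
\item The gradient of $\Phi_{ij}$ with respect to $n_i\in\mathbb{S}^2$ is $u_{ij}$. The derivative of $\Phi_{ij}$ along $\dot R_i=R_in_i^\times$ is $v_{ij}$. Moreover, $\|u_{ij}\|\le5/2$ and $|v_{ij}|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Now fix $(R_0,n_0)=(I_3,e)$, and consider the real-analytic function
\begin{equation}\label{V}
V=\sum_{\{i,j\}\in\mathcal{E}_0}\Phi_{ij}\quad\text{on }(\SO\times\mathbb{S}^2)^N .
\end{equation}
Let $p^d$ be the point at which $(R_i,n_i)=(I_3,e)$ for all $i$. When all $n_i$ equal $e$, the function $V$ is the usual trace potential, which has twisted local minima on long rings. The next lemma shows that letting the $n_i$ vary removes all undesired local minima.

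\begin{lemma}\label{landscape}
Under Assumption \ref{graph}, every critical point of $V$ other than $p^d$ is a strict saddle.
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The minimum at $p^d$ is degenerate, but only to fourth order.

\begin{lemma}\label{local}
Under Assumption \ref{graph}, there is $c>0$ such that
\[
V(p)\ge c\,\mathrm{dist}(p,p^d)^4,\qquad \|\nabla V(p)\|\ge c\,V(p)^{3/4}
\]
for all $p$ near $p^d$. In particular, $p^d$ is an isolated critical point.
\end{lemma}

\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\section{Observerless Attitude Synchronization to a Spinning Leader}\label{spinning}

This section solves Problem \ref{pro}.

\subsection{Distributed control design}

For $i=0,\dots,N$, let
\begin{equation}\label{h}
h_i=\frac{\omega_i}{\Omega}+e,\qquad \rho_i=\|h_i\|,\qquad n_i=\frac{h_i}{\rho_i}.
\end{equation}
For the leader, $n_0=e$ and $\rho_0=1+s_0/\Omega\in[3/4,5/4]$. Fix two $C^\infty$ functions on $[0,\infty)$:
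\begin{itemize}
\item $\lambda$ takes values in $[0,1]$, equals $1$ on $[1/2,3/2]$, and vanishes outside $[1/4,2]$;
\item $\kappa$ is nonincreasing, and equals $12$ on $[0,1/2]$, $0$ on $[3/4,5/4]$, and $-2$ on $[3/2,\infty)$.
\end{itemize}
We propose the control torque
\begin{subequations}\label{control}
\begin{align}
\tau_i&=\omega_i\times J_i\omega_i+\Omega^2J_i\,(e\times h_i+w_i),\label{torque}\\
w_i&=\kappa(\rho_i)h_i-\frac1{d_i}\sum_{j\in\mathcal{N}_i}\lambda(\rho_i)\lambda(\rho_j)\notag\\
&\qquad\qquad\qquad\cdot\big(u_{ij}+(v_{ij}+\rho_i-\rho_j)n_i\big),\label{w}
\end{align}
\end{subequations}
with $u_{ij}$ and $v_{ij}$ given by \eqref{uv}. A summand is read as zero when $h_i=0$ or $h_j=0$. Near zero, $\lambda$ vanishes and $\kappa$ is constant, so the law is $C^\infty$ on the whole state space. It involves the attitudes only through $R_i^\top R_j$.

The term $e\times h_i$ generates the coning motion of Lemma \ref{coning}. The term $u_{ij}$ moves $n_i$ down the potential. The terms along $n_i$ synchronize the spin phase and the spin rate. The term $\kappa(\rho_i)h_i$ keeps $\rho_i$ in a fixed interval and is inactive near synchronization. Thus no agent damps its own coning except through its neighbors.

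To obtain an autonomous error system, let
\begin{equation}\label{errors}
\tilde R_i=R_0(0)^\top R_iE(-s_0t),\qquad \tilde h_i=E(s_0t)h_i .
\end{equation}
Since $R_0(t)=R_0(0)E(s_0t)$, one has $(\tilde R_0,\tilde h_0)=(I_3,\rho_0e)$ and
\begin{equation}\label{norms}
\begin{aligned}
\|\tilde R_i-I_3\|_F&=\|R_i-R_0\|_F,\\
\Omega\|\tilde h_i-\rho_0e\|&=\|\omega_i-\omega_0\| .
\end{aligned}
\end{equation}
With $E=E(s_0t)$, one has $\tilde R_i^\top\tilde R_j=ER_i^\top R_jE^\top$, $a(En)=a(n)$ and $B(En)=EB(n)E^\top$. Evaluating \eqref{w} at the variables \eqref{errors} therefore gives $\tilde w_i=Ew_i$. The closed loop becomes
\begin{equation}\label{errorsystem}
\begin{aligned}
\dot{\tilde R}_i&=\Omega\,\tilde R_i(\tilde h_i-\rho_0e)^\times,\\
\dot{\tilde h}_i&=\Omega\,(\rho_0\,e\times\tilde h_i+\tilde w_i),\qquad i\in\mathcal{V}.
\end{aligned}
\end{equation}

\subsection{Stability analysis}

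Let $\chi=(\tilde R_i,\tilde h_i)_{i\in\mathcal{V}}\in(\SO\times\mathbb{R}^3)^N$. The desired equilibrium $\chi^d$ is given by $(\tilde R_i,\tilde h_i)=(I_3,\rho_0e)$ for all $i$. Let $\mathcal{C}$ be the set of states at which $\rho_i=\rho_0$ for all $i$ and $(\tilde R_i,\tilde h_i/\rho_i)_{i\in\mathcal{V}}$ is a critical point of $V$. Let $\mathcal{C}^u=\mathcal{C}\setminus\{\chi^d\}$.

\begin{theorem}\label{main}
Consider any number $N$ of rigid bodies \eqref{follower} with the control torque \eqref{control}. Under Assumptions \ref{graph} and \ref{leader}, the following statements hold.
\begin{enumerate}
\item All solutions exist for all time. If $\|\omega_i(0)\|\le\Omega/2$ for an agent $i$, then for all $t\ge0$,
\[
\|\omega_i(t)\|\le\tfrac52\Omega,\qquad\|\tau_i(t)\|\le22\,\lambda_{\max}(J_i)\,\Omega^2,
\]
where $\lambda_{\max}(J_i)$ is the largest eigenvalue of $J_i$.
\item Every solution of \eqref{errorsystem} with $\tilde h_i(0)\ne0$ for all $i$ is asymptotic to a periodic or constant solution contained in $\mathcal{C}$.
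\item The equilibrium $\chi^d$ is almost globally asymptotically stable.
\item For every initial condition in an open set whose complement has measure zero, and every $i\in\mathcal{V}$,
\[
\|R_i(t)-R_0(t)\|_F+\|\omega_i(t)-\omega_0\|=O(t^{-1/2}).
\]
The implied constant may depend on the network, on $\Omega$ and $s_0$, and on the initial condition.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

\begin{remark}
The stability is not exponential. The Hessian of $V$ at $p^d$ vanishes in the directions that vary the $n_i$ with the $Q_i$ fixed. On these directions the linearization of \eqref{errorsystem} is the undamped coning motion of frequency $\rho_0\Omega$.
\end{remark}

\begin{remark}
Some restriction on the leader is unavoidable for a static law. Suppose that all bodies coincide with the leader at some instant. The angular acceleration of a follower that is not adjacent to the leader is then determined by $(R_0,\omega_0)$. The synchronized motion can therefore be a solution only if $\dot\omega_0$ is determined by $(R_0,\omega_0)$. The time-varying references in \cite{Li} have a free initial acceleration, so they cannot be tracked in this way and are not covered by Theorem \ref{main}.
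\end{remark}

\section{Attitude Synchronization to a Constant Reference}\label{constant}

For a leader at rest, Assumption \ref{leader} holds for every $e$ and every $\Omega>0$. Theorem \ref{main} then solves the observerless problem of \cite{Li} on all connected undirected graphs, provided that neighbors exchange their angular velocities and each agent knows its inertia. Since $\Omega$ is free, the rate and torque bounds can be made as small as desired for followers with sufficiently small initial rates.

We now explain why the law does not dissipate kinetic energy. Consider the ring $0,1,\dots,N,0$ with the leader at rest at $I_3$. Write $x_i=(R_i,\omega_i)$ and $x_{N+1}=x_0$. The following proposition adapts the obstruction of \cite{Markdahl} to second-order dynamics with a leader.

\begin{proposition}\label{ring}
Let $\Psi\ge0$ be a $C^1$ function of $x=(R,\omega)$ and $x'=(R',\omega')$, independent of $N$, that vanishes when $R=R'$ and $\omega=\omega'=0$. Suppose that there is $M>0$ such that $\Psi(x,x')>0$ whenever $\|\omega\|,\|\omega'\|\le M$ and either $R^\top R'$ is a half-turn or $\|\omega\|=M$. Then, for every sufficiently large $N$, there is a nonempty open set of initial conditions from which no continuous trajectory with nonincreasing $\sum_{i=0}^N\Psi(x_i,x_{i+1})$ synchronizes to the leader.
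\end{proposition}

\begin{proof}
See Appendix \ref{appE}.
\end{proof}

\begin{remark}
Take identical inertias $J$ and identical weights $A=A^\top>0$ in the observerless law of \cite{Li}, namely
\[
\tau_i=-k_R\sum_{j\in\mathcal{N}_i}\psi(AR_j^\top R_i)-k_\omega\omega_i .
\]
This law dissipates the energy defined by $\Psi=\frac{k_R}{2}\tr(A(I_3-R^\top R'))+\frac12\omega^\top J\omega$, so it fails on long rings. The followers of a ring form a path, which is acyclic. The graph assumption in \cite{Li} must therefore be read as requiring the \emph{augmented} graph to be a tree, which is the property that its proofs use.
\end{remark}

\section{Conclusion}\label{conclusion}

On fixed connected undirected graphs, almost global leader-follower synchronization of rigid bodies requires neither controller states nor knowledge of the network size. This remains true when the leader spins about a known body axis at an unknown constant rate with a known bound. The angular velocity has enough room to hold the one scalar needed to undo twisted states.

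We leave open whether a smooth static law independent of the network can also give exponential stability, work without a leader, or track a spin about an unknown body axis. Directed graphs are also open. Our proof uses the symmetry of the coupling, and almost global consensus can fail without symmetry even on spheres \cite{Sidorenko}.

\appendices

\section{Proof of Lemma \ref{coning}}\label{appA}

Since $\|n+e\|^2=4a(n)$, for $n\neq-e$ one has
\[
\frac{B(n)}{a(n)}=2\frac{(n+e)(n+e)^\top}{\|n+e\|^2}-I_3 .
\]
This is the half-turn about $n+e$, and it exchanges $n$ and $e$. Clearly $B(-e)=0$. Hence
\[
\|Y_i-Y_j\|_F^2=3(a_i-a_j)^2+2a_ia_j\tr(I_3-Q_j^\top Q_i),
\]
which gives \eqref{PhiQ} and the first item.

Differentiating \eqref{Theta} shows that it is the stated flow, and it clearly preserves $a(n)$. Since the half-turn maps $e$ to $n$, one has $\exp(\theta n^\times)B(n)=B(n)E(\theta)$. This also holds for $n=-e$. Together with $B(E(\theta)n)=E(\theta)B(n)E(-\theta)$, it gives
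\[
R\exp(\theta n^\times)E(-\theta)B(E(\theta)n)=RB(n),
\]
which proves the second item.

For the third item, write
\begin{align*}
\Phi_{ij}&=\tfrac34\big((a_i-a_j)^2+a_i^2+a_j^2\big)-\tfrac12\tr\big(K_{ij}^\top B(n_i)\big),
\end{align*}
where
\[
\tr\big(K_{ij}^\top B(n_i)\big)=\tfrac12(n_i+e)^\top K_{ij}(n_i+e)-a_i\tr K_{ij}.
\]
Differentiating in $n_i$ and projecting on the tangent plane of $\mathbb{S}^2$ gives $u_{ij}$. Along $\dot R_i=R_i\xi^\times$, the derivative of $\Phi_{ij}$ is
\[
-\tfrac12\tr\big(B(n_i)K_{ij}^\top\xi^\times\big)=\xi^\top\psi\big(B(n_i)K_{ij}^\top\big),
\]
and $\xi=n_i$ gives $v_{ij}$. The matrices $K_{ij}$ and $B(n_i)K_{ij}^\top$ are rotations multiplied by $a_j$ and $a_ia_j$, respectively. Thus $|v_{ij}|\le1$ and $6a_i-3a_j+\tr K_{ij}\in[-4,6]$, so that $\|u_{ij}\|\le(6+4)/4$.

\section{Proof of Lemma \ref{landscape}}\label{appB}

Consider a critical point of $V$ with a positive semidefinite Hessian. Along every smooth curve through this point, the first derivative of $V$ is zero and the second derivative is nonnegative. We show that the point is $p^d$.

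\emph{Step 1: all $a_i$ are positive.} Suppose not. Since $a_0=1$ and $\mathcal{G}_0$ is connected, some follower $i$ has $a_i=0$ and $S:=\sum_{j\in\mathcal{N}_i}a_j>0$. Move $n_i$ from $-e$ along a great circle at unit speed, so that $a_i(t)=t^2/4+O(t^4)$. By \eqref{PhiQ} and $\tr(I_3-Q_j^\top Q_i)\le4$,
\[
\Phi_{ij}(t)-\Phi_{ij}(0)\le\tfrac32a_i(t)^2-a_i(t)a_j .
\]
Hence $V(t)-V(0)\le-St^2/4+O(t^4)$, a contradiction. All the $Q_i$ are therefore well defined.

\emph{Step 2: components of $\mathcal{G}$ containing a vertex with $a_i=1$.} Move $n_i$ from $e$ along a great circle at unit speed, and keep $Q_i$ fixed by setting $R_i=Q_iB(n_i)/a(n_i)$. Then $a_i(t)=1-t^2/4+O(t^4)$, and \eqref{PhiQ} gives $V(t)-V(0)=-m_it^2/4+O(t^4)$, where
\[
m_i=\sum_{j\in\mathcal{N}_i}\Big(3(1-a_j)+\tfrac12a_j\tr(I_3-Q_j^\top Q_i)\Big).
\]
Every term is nonnegative, so all of them vanish. Thus $a_j=1$ and $Q_j=Q_i$ for all $j\in\mathcal{N}_i$. The argument propagates through the component of $\mathcal{G}$ containing $i$, and some vertex of this component is adjacent to the leader. Hence $(R_j,n_j)=(I_3,e)$ on the whole component.

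\emph{Step 3: there are no other components.} Suppose that $0<a_i<1$ on a component of $\mathcal{G}$. The function $V$ is a sum of independent functions, one for each component. We may therefore discard the other components.

Choose unit quaternions $q_i$ of the $Q_i$, and set $z_i=\sqrt{a_i}\,q_i\in\mathbb{R}^4$. Every small smooth variation of the followers' $z_i$ is induced by a smooth variation of $(R_i,n_i)$. Indeed, $a_i=\|z_i\|^2$ is adjusted by moving $n_i$ along its meridian, and $Q_i$ is then adjusted through $R_i$. By \eqref{quat} and \eqref{PhiQ},
\[
\Phi_{ij}=\|z_iz_i^\top-z_jz_j^\top\|_F^2+\tfrac12(a_i-a_j)^2 .
\]
In an orthonormal basis whose first vector is $z_0$, write $z_i=(\zeta_i,\xi_i)\in\mathbb{R}\times\mathbb{R}^3$, so that $(\zeta_0,\xi_0)=(1,0)$. Define the vertex functions
\[
\alpha=\zeta^2,\quad\beta=\zeta\xi,\quad\Gamma=\xi\xi^\top,\quad\gamma=\|\xi\|^2 .
\]
Then $a=\alpha+\gamma$ and
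\begin{equation}\label{Vblocks}
V=[\alpha]^2+2[\beta]^2+[\Gamma]^2+\tfrac12[a]^2 .
\end{equation}

We use two kinds of variation, both of which fix the leader. The first is the dilation $\xi\mapsto(1+t)\xi$. The first derivative of \eqref{Vblocks} is $4[\beta]^2+4[\Gamma]^2+2[a,\gamma]$, so
\begin{equation}\label{first}
[a,\gamma]=-2[\beta]^2-2[\Gamma]^2 .
\end{equation}
The second is the shear $\zeta\mapsto\zeta+t\xi^l$, where the superscript $l\in\{1,2,3\}$ denotes a coordinate. It adds $2t\beta^l+t^2(\xi^l)^2$ to both $\alpha$ and $a$, adds $t\xi^l\xi$ to $\beta$, and leaves $\Gamma$ unchanged. The coefficient of $t^2$ in \eqref{Vblocks} is
\[
c_l=6[\beta^l]^2+2[\xi^l\xi]^2+[2\alpha+a,(\xi^l)^2].
\]
Summing over $l$, and using $2\alpha+a=3a-2\gamma$ and \eqref{first}, we obtain
\begin{align*}
c_1+c_2+c_3&=6[\beta]^2+2[\Gamma]^2+3[a,\gamma]-2[\gamma]^2\\
&=-4[\Gamma]^2-2[\gamma]^2 .
\end{align*}
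Each $c_l$ is nonnegative, so $[\gamma]^2=0$. As $\gamma_0=0$, all the $\xi_i$ vanish, that is, $Q_i=Q_0$ for all $i$. With the $Q_i$ held at this value, $V=\frac32[a]^2$. The variation $a\mapsto a+t(a-1)$ then gives $[a]^2=0$. Hence $a_i=a_0=1$ for all $i$, a contradiction.

\section{Proof of Lemma \ref{local}}\label{appC}

Near $p^d$, use the analytic coordinates $(r_i,\eta_i)$, where $Q_i=Q_0\exp(r_i^\times)$ and $\eta_i$ is the projection of $n_i$ on the plane orthogonal to $e$. Put $b_i=\|\eta_i\|^2$, $r_0=0$ and $b_0=0$. Then
\begin{align*}
a_i&=1-b_i/4+O(b_i^2),\\
\tr(I_3-Q_j^\top Q_i)&=\|r_i-r_j\|^2+O(\|r\|^3).
\end{align*}
Give $r$ weight $2$ and $\eta$ weight $1$. By \eqref{PhiQ}, the terms of lowest weighted degree in the Taylor series of $V$ are
\[
V_4=\tfrac12[r]^2+\tfrac3{32}[b]^2 .
\]
Let $\ell=(\|r\|^2+\|\eta\|^4)^{1/4}$. Connectivity gives $c\ell^4\le V_4\le C\ell^4$, and $V=V_4+O(\ell^5)$. This proves the first inequality. The vector field $X=2r\cdot\partial_r+\eta\cdot\partial_\eta$ has norm $O(\ell)$ and satisfies $XV=4V_4+O(\ell^5)$. Hence $\|\nabla V\|\ge c\ell^3$, which proves the second.

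\section{Proof of Theorem \ref{main}}\label{appD}

We use two classical results.

\begin{lemma}[{\L}ojasiewicz \cite{Loj}]\label{loj}
If $W$ is real analytic near $x^*$, there are $\nu\in(0,1/2]$ and $C>0$ such that $|W(x)-W(x^*)|^{1-\nu}\le C\|\nabla W(x)\|$ near $x^*$.
\end{lemma}

\begin{lemma}[{\cite[Theorem III.7]{Shub}}]\label{cs}
Let $x^*$ be a fixed point of a smooth diffeomorphism $F$, and suppose that $DF(x^*)$ has an eigenvalue of modulus greater than one. Then $x^*$ has a neighborhood such that the points whose forward orbits remain in it lie on a $C^1$ embedded disc of positive codimension.
\end{lemma}

By rescaling time we may take $\Omega=1$. We work with \eqref{errorsystem}, drop the tildes, and denote its vector field by $f$.

\emph{Step 1: bounds (first item).} The field $f$ is smooth and grows at most linearly in $h$, so its flow is complete. For $h_i\ne0$,
\[
\dot\rho_i=\kappa(\rho_i)\rho_i-\frac1{d_i}\sum_{j\in\mathcal{N}_i}\lambda(\rho_i)\lambda(\rho_j)(v_{ij}+\rho_i-\rho_j).
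\]
The average has modulus at most $1+7/4=11/4$, and it vanishes when $\rho_i\le1/4$. Hence $\dot\rho_i\ge\rho_i$ for $0<\rho_i\le1/2$, and $\dot\rho_i\le-1/4$ for $\rho_i\ge3/2$. Each condition $1/2\le\rho_i\le3/2$ is thus forward invariant. Moreover, every solution with all $h_i(0)\neq0$ enters the compact set
\[
\mathcal{K}=\{\chi:\ 1/2\le\rho_i\le3/2\ \text{for all } i\in\mathcal{V}\}
\]
in finite time.

If $\|\omega_i(0)\|\le1/2$, then $\rho_i\in[1/2,3/2]$ for all $t\geq0$, so $\|\omega_i\|\le5/2$. In addition,
\[
\|e\times h_i+w_i\|\le\tfrac32+9+\tfrac52+\tfrac{11}4=\tfrac{63}4 .
\]
Adding the bound $\frac{25}4\lambda_{\max}(J_i)$ for $\|\omega_i\times J_i\omega_i\|$ gives the torque bound.

\emph{Step 2: dissipation.} Let $u_i=\sum_{j\in\mathcal{N}_i}u_{ij}$ and $v_i=\sum_{j\in\mathcal{N}_i}v_{ij}$. On $\mathcal{K}$ the closed loop reads
\begin{equation}\label{polar}
\begin{aligned}
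\dot R_i&=\rho_0R_i(n_i-e)^\times+(\rho_i-\rho_0)R_in_i^\times,\\
\dot n_i&=\rho_0\,e\times n_i-u_i/(d_i\rho_i),\\
d_i\dot\rho_i&=d_i\kappa(\rho_i)\rho_i-v_i-\textstyle\sum_{j\in\mathcal{N}_i}(\rho_i-\rho_j).
\end{aligned}
\end{equation}
Let $f^0$ be the vector field formed by the first terms of the first two equations, with $\dot\rho_i=0$. Its flow applies $\Theta_{\rho_0t}$ to every follower, and we denote it by $\Theta_{\rho_0t}$ as well. Consider
\[
W=V+\tfrac12\sum_{i\in\mathcal{V}}d_i(\rho_i-\rho_0)^2 .
\]
This function is analytic near $\mathcal{K}$, and its critical set is $\mathcal{C}$. By Lemma \ref{coning}, both $W$ and $\mathcal{C}$ are invariant under $\Theta$.

Write $\nabla W=(g,y)$. Here $\xi^\top g_i$ is the derivative of $W$ along $\dot R_i=R_i\xi^\times$, and
\[
y_i=\nabla_{h_i}W=u_i/\rho_i+d_i(\rho_i-\rho_0)n_i .
\]
The two terms of $y_i$ are orthogonal, and $\kappa(\rho_0)=0$. Hence $u_i$, $\rho_i-\rho_0$ and $\kappa(\rho_i)$ are all $O(\|y\|)$ on $\mathcal{K}$. Since $v_i=n_i^\top g_i$, it follows that
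\begin{equation}\label{remainder}
\|f-f^0\|\le C\|\nabla W\|\quad\text{on }\mathcal{K}.
\end{equation}
When $W$ is differentiated along \eqref{polar}, the field $f^0$ contributes nothing and the terms $(\rho_i-\rho_0)v_i$ cancel. We obtain $\dot W=D$, where
\begin{equation}\label{D}
D=-\sum_{i\in\mathcal{V}}\frac{\|u_i\|^2}{d_i\rho_i}-[\rho]^2+\sum_{i\in\mathcal{V}}d_i\rho_i\kappa(\rho_i)(\rho_i-\rho_0).
\end{equation}
The last sum is nonpositive because $\kappa$ is nonincreasing. By connectivity, $D\le-c\|y\|^2$ on $\mathcal{K}$.

\emph{Step 3: a strict Lyapunov function.} For any smooth vector field $X$,
\begin{equation}\label{bracket}
\tfrac{d}{dt}(XW)=XD+(fX-Xf)W,
\end{equation}
where $fX-Xf$ is the Lie bracket. Each term of \eqref{D} contains two smooth factors that are $O(\|y\|)$, so $XD=O(\|y\|)$ on $\mathcal{K}$. Applying \eqref{bracket} to the fields that define $g$ and $y$ gives
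\begin{equation}\label{growth}
\|\dot g\|+\|\dot y\|\le C\|\nabla W\| .
\end{equation}
Now let $X$ be the constant field $\xi\cdot\partial_{h_i}$. Since $\dot R_i=R_i(h_i-\rho_0e)^\times$, the only nonzero attitude component of the bracket is $-R_i\xi^\times$. Its $h$-components contribute $O(\|y\|)$ to \eqref{bracket}. Therefore
\begin{equation}\label{ydot}
\dot y=-g+O(\|y\|).
\end{equation}
Let $U=W+\varepsilon\,y^\top g$. By \eqref{growth} and \eqref{ydot},
\[
\dot U\le-c\|y\|^2-\varepsilon\|g\|^2+\varepsilon C\|y\|(\|y\|+\|g\|).
\]
By Young's inequality, for every sufficiently small $\varepsilon>0$ there is $c_\varepsilon>0$ such that
\begin{equation}\label{strict}
\dot U\le-c_\varepsilon\|\nabla W\|^2\quad\text{on }\mathcal{K}.
\end{equation}

\emph{Step 4: convergence (second item).} Consider a solution in $\mathcal{K}$. By \eqref{growth}, \eqref{strict} and Barbalat's lemma, $\nabla W\to0$. Thus $W$ and $U$ decrease to the same limit $W^*$, and the limit set is a compact subset of $\mathcal{C}\cap\{W=W^*\}$. Cover it by finitely many neighborhoods given by Lemma \ref{loj}, and let $\nu$ be the smallest of their exponents. Since $|U-W|\le C\|\nabla W\|^2$ and $2(1-\nu)\ge1$, for large $t$ we have
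\[
(U-W^*)^{1-\nu}\le C\|\nabla W\| .
\]
If $U=W^*$ at some time, then $\nabla W=0$ from that time on. Otherwise, \eqref{strict} gives $\frac{d}{dt}(U-W^*)^\nu\le-c\|\nabla W\|$ for large $t$. In both cases $\|\nabla W\|$ is integrable.

By \eqref{remainder} and the periodicity of $\Theta$, the curve $\Theta_{-\rho_0t}\chi(t)$ has speed at most $C\|\nabla W\|$. It therefore converges to a point $\chi^*$, which lies in $\mathcal{C}$. Hence $\chi(t)$ is asymptotic to $\Theta_{\rho_0t}\chi^*$, and this curve is a solution because $f=f^0$ on $\mathcal{C}$.

Let $F$ be the time-$T$ map of \eqref{errorsystem}, with $T=2\pi/\rho_0$. We have also shown that every point of $\mathcal{C}$ is fixed by $F$, and that $F^k(\chi(0))$ converges to a point of $\mathcal{C}$ whenever all $h_i(0)\ne0$.

\emph{Step 5: local stability and rate.} The point $\chi^d$ is interior to $\mathcal{K}$. By Lemma \ref{local}, near $\chi^d$,
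\[
W\ge c\,\mathrm{dist}(\chi,\chi^d)^4,\qquad\|\nabla W\|^2\ge cW^{3/2}.
\]
Since $W$ is nonincreasing, $\chi^d$ is stable. It is isolated in $\mathcal{C}$, so Step 4 shows that it is locally attractive. Its region of attraction is therefore open.

As $W$ is smooth and nonnegative, $\|\nabla W\|^2\le CW$ near $\chi^d$. Thus $W/2\le U\le2W$ there for small $\varepsilon$, and \eqref{strict} gives $\dot U\le-cU^{3/2}$. Every solution converging to $\chi^d$ consequently satisfies $W=O(t^{-2})$ and
\begin{equation}\label{rate}
\mathrm{dist}(\chi(t),\chi^d)=O(t^{-1/2}).
\end{equation}

\emph{Step 6: the exceptional set (third and fourth items).} Let $\chi^*\in\mathcal{C}^u$. This point is interior to $\mathcal{K}$. In a chart centered at $\chi^*$, let $H$ be the Hessian of $W$, let $P=DF(\chi^*)$, and let $U_2$ be the quadratic term of the Taylor expansion of $U$. The linear term vanishes. The linear parts of $y$ and $g$ at $\chi^*$ are linear functions of $H\delta$, where $\delta$ is the chart coordinate. Hence
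\[
\big|U_2(\delta)-\tfrac12\delta^\top H\delta\big|\le\varepsilon C\|H\delta\|^2 .
\]
By Lemma \ref{landscape}, $H$ has a negative eigenvalue. Fix $\varepsilon$ so small that \eqref{strict} holds and $U_2(\delta_0)<0$ for some $\delta_0$. Since $H$ is symmetric, $|\delta^\top H\delta|\le C\|H\delta\|^2$, and so $|U_2(\delta)|\le C\|H\delta\|^2$.

By \eqref{growth}, $\|\nabla W(\chi(t))\|\ge\exp(-Ct)\|\nabla W(\chi(0))\|$ on $\mathcal{K}$. Integrating \eqref{strict} over $[0,T]$ gives
\[
U(\chi)-U(F(\chi))\ge c\|\nabla W(\chi)\|^2 .
\]
Comparing the second-order terms at $\chi^*$, we find $c'>0$ such that, for all $\delta$,
\[
U_2(\delta)-U_2(P\delta)\ge c\|H\delta\|^2\ge c'|U_2(\delta)| .
\]
By induction, $-U_2(P^k\delta_0)\ge(1+c')^k|U_2(\delta_0)|$. Thus $\|P^k\delta_0\|$ grows geometrically, and $P$ has an eigenvalue of modulus greater than one.

The set $\mathcal{C}^u$ is compact because $\chi^d$ is isolated in $\mathcal{C}$. Cover it by finitely many open neighborhoods given by Lemma \ref{cs}, and let $\mathcal{Z}$ be the union of the corresponding discs. The set $\mathcal{Z}$ has measure zero. If $F^k(\chi(0))$ converges to a point of $\mathcal{C}^u$, then the orbit eventually remains in one of these neighborhoods, so it meets $\mathcal{Z}$. By Step 4, every initial condition that is not attracted to $\chi^d$ therefore lies in
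\[
\bigcup_{i\in\mathcal{V}}\{h_i=0\}\ \cup\ \bigcup_{k\ge0}F^{-k}(\mathcal{Z}).
\]
This set has measure zero because $F$ is a diffeomorphism. Together with Step 5, this proves the third item. The fourth follows from \eqref{rate} and \eqref{norms}.

\section{Proof of Proposition \ref{ring}}\label{appE}

The pairs at which $\Psi$ is assumed positive form a compact set. Let $\epsilon>0$ be the minimum of $\Psi$ on it, and write $\Psi_N=\sum_{i=0}^N\Psi(x_i,x_{i+1})$. Choose unit quaternions $q_i$ of the $R_i$, with $q_{N+1}=q_0$, and set
\[
\Pi=\prod_{i=0}^Nq_i^\top q_{i+1}.
\]
Each $q_i$ occurs twice, so $\Pi$ does not depend on the signs chosen and is a continuous function of the attitudes. It equals $1$ at synchronization. By \eqref{quat}, it vanishes only when some $R_i^\top R_{i+1}$ is a half-turn.

Consider the twisted state $R_i=E(2\pi i/(N+1))$, $\omega_i=0$. For $N\ge2$ it has $\Pi=-\cos^{N+1}(\pi/(N+1))<0$. The function $\Psi$ attains its minimum on the compact set $\{R=R',\ \omega=\omega'=0\}$, so its differential vanishes there. Each term of $\Psi_N$ at the twisted state is therefore $o(1/N)$, uniformly in $i$. For large $N$, the open set
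\[
\mathcal{O}=\{\Psi_N<\epsilon,\ \Pi<0,\ \|\omega_i\|<M\text{ for all }i\}
\]
is thus nonempty.

Consider a continuous trajectory that starts in $\mathcal{O}$ and along which $\Psi_N$ is nonincreasing. At a first exit time from $\mathcal{O}$, either $\Pi=0$ or $\|\omega_i\|=M$ for some $i$. In both cases one term of $\Psi_N$ is at least $\epsilon$, which is impossible. Hence $\Pi<0$ for all time, and the trajectory does not synchronize.

\end{document}
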